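# Trading Parsimony for Team Size in Program Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain and Suraj studied the learning of programs whose size is within a lim-computable factor of minimal. They showed that ordinal bounds on the revisions of this factor give strict hierarchies of learning criteria. We determine exactly how large a team is needed to bridge any two levels. Consider $j$ machines working at level $v$ with $m$ anomalies. They can be replaced by $k$ machines at level $u$ with $n$ anomalies if and only if $k\ge j(t+\lfloor m/(n+1)\rfloor)$, where $t$ is the number of times level $u$ factors must be iterated to bound level $v$ factors. The same threshold, with $k=\lfloor 1/p\rfloor$, holds for a probabilistic machine with success probability $p$ and any non-high oracle. High oracles remove every separation. For comparable notations of $\omega^\alpha$ and $\omega^\beta$, the number $t$ is the least positive integer with $\beta\le\alpha\cdot t$. We also classify the criteria defined by iterated limits with finite or unrestricted revision bounds.

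## 1 Introduction

Freivalds [Fre75] asked a learner to converge to a correct program that is at most a computable function of the least correct program. The resulting criterion, $\mathbf{Mex}$, is weaker than unrestricted explanatory learning, $\mathbf{Ex}$ [Kin74, Che82]. Case, Jain and Suraj [CJS95] allowed the bounding function to be computed in the limit, with its revisions counted down from an ordinal notation $u$. Their main theorems say that the criteria $\mathbf{Lim}_u\mathbf{Mex}$ grow strictly along $\omega,\omega^2,\omega^3,\dots$, and that every level is exceeded by some later one, even if the lower level is allowed boundedly many anomalies. Ambainis, Case, Jain and Suraj [ACJS04] refined this to finely graded, infinitely ramifying hierarchies, some of which they proved tight. These two papers are the closest earlier work.

A hierarchy theorem of this kind says that one machine at the lower level is not enough. We find the exact number that is enough (Theorem 3). For example, if $w$ is a notation for $\omega$ and $a,b$ are positive integers, then

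$$\mathbf{Team}_j\mathbf{Lim}_{w^b}\mathbf{Mex}^m\subseteq\mathbf{Team}_k\mathbf{Lim}_{w^a}\mathbf{Mex}^n\iff k\ \ge\ j\left(\Big\lceil\frac ba\Big\rceil+\Big\lfloor\frac m{n+1}\Big\rfloor\right).$$

So the steps of the hierarchy are of very different heights. Two machines at level $\omega$ learn everything at level $\omega^2$, though not everything at level $\omega^3$. No finite team of $\mathbf{Mex}$ machines reaches level $\omega$.

Theorem 3 applies to all pairs of notations, comparable or not. Its lower bound holds against probabilistic machines, and against exactly the non-high oracles. The formula has the shape of Smith's trade-off between team size and anomalies [Smi82], with the cost of parsimony added to the cost of removing anomalies.

Section 5 proves the trade-off. Section 6.1 evaluates it for ordinal bounds. Section 6.2 addresses the question in [CJS95, Section 6.1] about iterated limits: for fixed anomaly and mind change bounds they give at most three criteria, and we say which one in each case.

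## 2 Notation

$N$ is the set of natural numbers. We fix an acceptable programming system $\varphi$ with Blum complexity measure $\Phi$, and $W_q$ is the domain of $\varphi_q$. $\mathcal R$ is the class of total computable functions, and $\mathrm{MinProg}(f)$ is the least program for $f$. We write $\eta=^m f$ if $\eta$ is undefined or differs from $f$ on at most $m$ inputs. The initial segment of $f$ of length $s$ is $f[s]$. Inequalities between functions are pointwise, and $h^{(t)}$ is the $t$-fold composition of $h$.

$A'$ is the jump of $A$, and $K=\emptyset'$. A set $A$ is *high* if $\emptyset''\le_T A'$; we do not require $A\le_T K$. The set $\mathrm{Fin}=\{x\mid W_x\text{ is finite}\}$ is r.e. in $K$ and Turing equivalent to $\emptyset''$. A total function is *lim-computable* if it is the pointwise limit of a computable function, or equivalently if it is $K$-computable.

$\mathbf O$ is Kleene's system of notations, with ordering $<_o$, and $|u|_o$ is the ordinal denoted by $u$. The operations $+_o,\times_o,\exp_o$ are as in [CJS95], and $u^a$ abbreviates $u\exp_o a$. Natural numbers are identified with their unique notations, and $w$ is a notation for $\omega$. Other terminology follows [Rog67].

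## 3 Identification with Teams, Coins and Oracles

A *learning machine* $\mathbf M$ computably maps finite initial segments to programs or to ?. We write $\mathbf M(f){\downarrow}=q$ if $\mathbf M(f[s])$ is the program $q$ for almost all $s$. A *probabilistic* machine also receives, along with $f[s]$, the first $s$ bits of an infinite sequence of fair coin tosses. The suffix $[A]$ on a criterion gives the machines the oracle $A$.

**Definition 1** ([Gol67, CS83, Smi82, Pit89]) Suppose $\mathcal S\subseteq\mathcal R$.

(a) $\mathcal S\in\mathbf{Team}_j\mathbf{Ex}^m$ iff there are $j$ machines such that, on each $f\in\mathcal S$, at least one converges to a $q$ with $\varphi_q=^m f$.

(b) $\mathcal S\in\mathbf{Prob}_p\mathbf{Ex}^m$ iff some probabilistic machine converges to such a $q$ with probability at least $p$ on each $f\in\mathcal S$.

We omit $\mathbf{Team}_1$ and the superscript $0$. The following results are quoted for comparison only.

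**Theorem 1**

(a) ([Smi82]) $\mathbf{Team}_j\mathbf{Ex}^m\subseteq\mathbf{Team}_k\mathbf{Ex}^n$ iff $k\ge j(1+\lfloor m/(n+1)\rfloor)$.

(b) ([Pit89]) $\mathbf{Prob}_p\mathbf{Ex}=\mathbf{Team}_{\lfloor 1/p\rfloor}\mathbf{Ex}$.

(c) ([AB91]) $\mathcal R\in\mathbf{Ex}[A]$ iff $A$ is high.

We will describe machines by means of the uniform limit lemma.

**Fact 1** For every oracle procedure $\Psi$ and set $A$, there is a learning machine with oracle $A$ that converges on $f$ to the output of $\Psi^{(f\oplus A)'}$ whenever that computation halts.

On input $f[s]$, the machine runs $\Psi$ for $s$ steps with the stage $s$ approximation to the jump, and outputs $0$ if there is no result.

## 4 Parsimonious Identification

**Definition 2** ([CJS95]) For $u\in\mathbf O$, a function $g$ is *lim$_u$-computable* iff there are total computable functions $g(x,s)$ and $c(x,s)$ such that, for all $x$ and $s$,

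(a) $g(x)=\lim_s g(x,s)$;

(b) $c(x,0)=u$ and $c(x,s+1)\le_o c(x,s)$;

(c) $g(x,s+1)\ne g(x,s)$ implies $c(x,s+1)<_o c(x,s)$.

*Lim$_*$-computable* means lim-computable.

A *factor* is a non-decreasing total function $g$ with $g(x)\ge x$. A *$u$-factor* is a lim$_u$-computable factor. The condition $g(x)\ge x$ is harmless, since $g(x)$ may be replaced by $\max(g(x),x)$. If $h$ is a $u$-factor and $\rho,\rho'$ are computable factors, then $\rho\circ h\circ\rho'$ is a $u$-factor.

**Definition 3** A program $q$ is *$(m,g)$-good for $f$* iff $\varphi_q=^m f$ and $q\le g(\mathrm{MinProg}(f))$. Suppose $u\in\mathbf O\cup\{*\}$.

(a) $\mathcal S\in\mathbf{Team}_j\mathbf{Lim}_u\mathbf{Mex}^m$ iff there are a $u$-factor $g$ and $j$ machines such that, on each $f\in\mathcal S$, at least one converges to an $(m,g)$-good program.

(b) $\mathcal S\in\mathbf{Prob}_p\mathbf{Lim}_u\mathbf{Mex}^m$ iff there are a $u$-factor $g$ and a probabilistic machine that, on each $f\in\mathcal S$, converges to an $(m,g)$-good program with probability at least $p$.

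An oracle is available to the machines only, never to the factor. We write $\mathbf{Mex}$ for $\mathbf{Lim}_0\mathbf{Mex}$ and $\mathbf{LimMex}$ for $\mathbf{Lim}_*\mathbf{Mex}$. These are the separations we shall strengthen.

**Theorem 2** ([CJS95]; part (a) goes back to [Che82]) For all $n$,

(a) $\mathbf{Ex}\not\subseteq\mathbf{LimMex}^n$;

(b) $\mathbf{LimMex}\not\subseteq\mathbf{Mex}^n$;

(c) $\mathbf{Lim}_{w^{i+1}}\mathbf{Mex}\not\subseteq\mathbf{Lim}_{w^i}\mathbf{Mex}^n$ for $i\in N$;

(d) for each $u\in\mathbf O$ there is a $v>_o u$ with $\mathbf{Lim}_v\mathbf{Mex}\not\subseteq\mathbf{Lim}_u\mathbf{Mex}^n$.

## 5 The Price of Parsimony

The following quantity concerns rates of growth only.

**Definition 4** For $u,v\in\mathbf O\cup\{*\}$, $\mathrm{depth}(u,v)$ is the least $t\ge1$ such that every $v$-factor $g$ satisfies $g\le h^{(t)}$ for some $u$-factor $h$. It is $\infty$ if there is no such $t$.

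**Theorem 3** Suppose $u,v\in\mathbf O\cup\{*\}$, $j\ge1$, $m,n\in N$, $0<p\le1$ and $k=\lfloor1/p\rfloor$. If $A$ is not high, the following are equivalent.

(a) $\mathbf{Team}_j\mathbf{Lim}_v\mathbf{Mex}^m\subseteq\mathbf{Team}_k\mathbf{Lim}_u\mathbf{Mex}^n$.

(b) $\mathbf{Team}_j\mathbf{Lim}_v\mathbf{Mex}^m\subseteq\mathbf{Prob}_p\mathbf{Lim}_u\mathbf{Mex}^n[A]$.

(c) $k\ge j\,\big(\mathrm{depth}(u,v)+\lfloor m/(n+1)\rfloor\big)$.

If $A$ is high, then $\mathcal R\in\mathbf{Mex}[A]$, so (b) always holds.

The proof needs four lemmas. The first gives the simulation. It uses amalgamation of programs [CS83] and the fact that an upper bound on $\mathrm{MinProg}(f)$ suffices for learning $f$ [FW79]. The additional step is to invert the factor repeatedly, so that some team member gets an upper bound that is not too large.

**Lemma 1** Suppose $h$ is a lim-computable factor, $t\ge1$, and $\delta=\lfloor m/(n+1)\rfloor$. There is a computable factor $\rho$ with the following property. For each machine $\mathbf M$ there are $t+\delta$ machines such that, whenever $\mathbf M$ converges on $f\in\mathcal R$ to an $(m,h^{(t)})$-good program, one of them converges on $f$ to an $(n,\rho\circ h)$-good program.

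PROOF. For finite $D$, let $\mathrm{amal}(D)$ be a program that dovetails the programs in $D$ and returns the first value found. If $\varphi_i\subseteq f$ for all $i\in D$, it computes the union of these functions.

Let $E(q,i,c)$ be the set of the first $c$ numbers in a uniform enumeration of $\{x\mid\varphi_q(x){\downarrow}\ne\varphi_i(x){\downarrow}\}$. It is undefined if there are fewer than $c$. Let $\mathrm{del}(q,i,c)$ be a program that first computes $E(q,i,c)$, then diverges on this set and follows $\varphi_q$ elsewhere. Both amal and del are total computable. Choose a computable factor $\rho$ such that $\rho(y)$ bounds

- $\mathrm{amal}(D)$ for all $D\subseteq[0,y]$, and
- $\mathrm{amal}(\{\mathrm{del}(q,i,c),i'\})$ for all $q,i,i'\le y$ and $c\le m$.

By Fact 1 it suffices to give procedures with oracle $f'$. This oracle computes $h$ and decides whether $\varphi_i\subseteq f$. Each procedure begins by finding $q=\mathbf M(f)$. Put $\mu=\mathrm{MinProg}(f)$.

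*Case 1: $q>h(\mu)$.* We use $t-1$ procedures. Let $q_0=q$ and $q_{i+1}=\min\{x\mid h(x)\ge q_i\}$. For $1\le i<t$, procedure $i$ outputs $\mathrm{amal}(\{e\le q_i\mid\varphi_e\subseteq f\})$.

By induction $q_i\le h^{(t-i)}(\mu)$, so $q_{t-1}\le h(\mu)$. Take the least $i$ with $q_i\le h(\mu)$. Then $i\ge1$ and $h(q_i)\ge q_{i-1}>h(\mu)$, so $q_i>\mu$. Hence the output of procedure $i$ computes $f$, and it is at most $\rho(h(\mu))$.

*Case 2: $q\le h(\mu)$.* We use $\delta+1$ further procedures, numbered $e=0,\dots,\delta$. Each finds the set $E=\{x\mid\varphi_q(x){\downarrow}\ne f(x)\}$, its size $c\le m$, and the least $i$ with $E(q,i,c){\downarrow}=E$. Note that $i\le\mu$. The program $q'=\mathrm{del}(q,i,c)$ computes a subfunction of $f$ that is undefined at some number $m'\le m$ of inputs.

Procedure $e$ searches for the first $e(n+1)$ of those inputs. It then finds the least $i'$ such that $\varphi_{i'}\subseteq f$ and $\varphi_{i'}$ is defined on them, and outputs $\mathrm{amal}(\{q',i'\})$. For $e=\lfloor m'/(n+1)\rfloor$ the search ends and $i'\le\mu$. The output then has at most $n$ anomalies and is at most $\rho(h(\mu))$. ∎

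For the lower bound we code into the order of magnitude of $\mathrm{MinProg}(f)$ how many of several given r.e. sets are finite. That minimal programs carry $\emptyset''$ goes back to Meyer [Mey72]. The reserved inputs below are a form of the anomaly markers of [CS83].

**Lemma 2** For all $n$ and $J\ge2$ there is a computable factor $\rho$, with $\rho(y)>y$, such that the following holds. Let $B$ be strictly increasing, with $B(i)=\lim_s\varphi_d(\langle i,s\rangle)$ and $\varphi_d$ total. Let $z=(d,r,x_1,\dots,x_{J-1})$, where $r\ge\max(d,x_1,\dots,x_{J-1})$. Put

$$y_i=B(r+i),\qquad \ell=\mathrm{card}\{i\mid x_i\in\mathrm{Fin}\}.$$

Then there are $f_z\in\mathcal R$ and programs $P_0,\dots,P_{J-1}$ such that

(a) $f_z(x)=\langle P_0,\dots,P_{J-1}\rangle$ for almost all $x$, and a program for $f_z$ can be found from $z$ with oracle $K$;

(b) $P_i\le\rho(y_i)$;

(c) $\varphi_{P_i}\subseteq f_z$, and $\varphi_{P_i}$ is undefined on exactly $(n+1)\max(0,\ell-i)$ inputs;

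(d) no $q\le y_\ell$ satisfies $\varphi_q=^n f_z$.

PROOF. The condition $\ell\le i$ is $\Pi^0_2$ in $z$ and $i$. So it holds iff a certain computable predicate of $(z,i,s)$ holds for infinitely many $s$. Let $\ell_s$ be the least $i<J$ satisfying the predicate at $s$, or $J-1$ if there is none. Then $\liminf_s\ell_s=\ell$.

Put $y_{i,s}=\varphi_d(\langle r+i,s\rangle)$. Let $I_{0,s}=[0,y_{0,s}]$, and let $I_{i,s}=(y_{i-1,s},y_{i,s}]$ for $0<i<J$. Write $I_i$ for the limiting intervals.

The construction for $z$ maintains a finite sequence $\sigma$, initially empty. It also maintains disjoint *reserved sets* $X_0,\dots,X_{J-1}$ of positions in $\sigma$, each with a *target* interval of programs. It records *hits* on programs, and $c_s(y)$ is the number of hits recorded before stage $s$ on programs $\le y$. It uses a total computable function $e$, specified afterwards. Let

$$\nu_s=\big\langle e(z,y_{0,s},c_s(y_{0,s})),\ \dots,\ e(z,y_{J-1,s},c_s(y_{J-1,s}))\big\rangle .$$

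To *renew* $X_i$ at stage $s$ is to discard the present $X_i$, append $n+1$ entries $\nu_s$ to $\sigma$, and let their positions be the new $X_i$, with target $I_{i,s}$. Thus a position is reserved only at the moment it is created, and a set keeps its target until it is discarded.

**Begin Stage $s$**

1. Append one unreserved entry $\nu_s$ to $\sigma$.
2. Renew each $X_i$ for which $s=0$, or $i>\ell_s$, or the present target is not $I_{i,s}$.
3. Look for $i$, a position $x\in X_i$, and a program $q$ in the target of $X_i$, such that $q$ has at most $n$ hits and $\Phi_q(x)\le s$. If there are such triples, take the least. Reset $\sigma(x)$ to $\varphi_q(x)+1$, record a hit on $q$, and renew $X_i$.

**End Stage $s$**

On input $x$, program $e(z,y,c)$ runs the construction for $z$ until the end of a stage at which

- at least $c$ hits on programs $\le y$ have been recorded,
- $\sigma(x)$ is defined, and
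- $x$ is not in a current reserved set whose target contains a number $>y$.

It then outputs $\sigma(x)$. The recursion theorem with parameters supplies such a total computable $e$, depending only on $n$ and $J$. Let $\rho(y)$ be one more than the maximum of $y$ and all $e(z,y',c)$ such that $y'$ and the entries of $z$ are at most $y$ and $c\le(n+1)(y+1)$.

Now fix $z$ as in the statement. Only finitely many intervals ever serve as targets, and each program is hit at most $n+1$ times. So there are finitely many hits. Let $f_z$ be the pointwise limit of $\sigma$, let $c(y)=\lim_s c_s(y)$, and let $P_i=e(z,y_i,c(y_i))$.

(a) With $K$ we can find a stage after which there are no hits and no $y_{i,s}$ with $i<J$ changes. From then on, $\sigma$ is only extended, always by the value $\langle P_0,\dots,P_{J-1}\rangle$.

(b) The entries of $z$ are at most $r\le B(r)\le y_i$, and $c(y_i)\le(n+1)(y_i+1)$.

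For the remaining parts, observe that $X_i$ is renewed infinitely often if $i>\ell$. If $i\le\ell$, it reaches a final value, with target $I_i$.

(c) When $P_i$ outputs $\sigma(x)$, all hits on programs $\le y_i$ have already occurred. Also, $x$ is either unreserved or reserved for such programs only. Hence $\sigma(x)$ never changes again. The program waits forever exactly when $x$ lies in a final reserved set whose target contains a number $>y_i$. These are the final sets $X_{i'}$ with $i<i'\le\ell$.

(d) Let $q\le y_\ell$, so that $q\in I_i$ for some $i\le\ell$. If $q$ is hit $n+1$ times, then $\varphi_q$ differs from $f_z$ at $n+1$ positions, since a position is released for good once it is reset. Otherwise $\varphi_q$ is undefined on all $n+1$ elements of the final $X_i$, since step 3 would else record a hit at every sufficiently late stage. ∎

The next lemma is the r.e. case of Kummer's Cardinality Theorem [Kum92], relativized. It follows from the Nonspeedup Theorem of [BGGO93], and we include the short argument.

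**Lemma 3** Let $C$ be r.e. in $Y$ and let $k\ge1$. Suppose there are uniformly $Y$-r.e. sets $V(x_1,\dots,x_k)$, each of size at most $k$, containing $\mathrm{card}\{i\mid x_i\in C\}$. Then $C\le_T Y$.

PROOF. For each $c$ appearing in $V(x_1,\dots,x_k)$, wait for the first $c$ positions $i$ found to have $x_i\in C$, and list the characteristic vector of that set of positions. This gives uniformly $Y$-r.e. lists of at most $k$ vectors, containing $(C(x_1),\dots,C(x_k))$. Replace $k$ by the least positive number for which such lists exist.

For each $x$ there are $x_1,\dots,x_{k-1}$ such that the list for $(x_1,\dots,x_{k-1},x)$ has $k$ vectors ending in $C(x)$. This is clear for $k=1$. If it failed for some $x$ with $k>1$, then keeping the vectors that end in $C(x)$ and deleting their last bit would give lists for $k-1$.

To decide $x$, search for $x_1,\dots,x_{k-1}$ and $k$ distinct listed vectors with the same last bit. They exhaust their list, so that bit is $C(x)$. ∎

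**Lemma 4** Fix $n,J,\rho,B,d$ as in Lemma 2, and let $L\ge1$. Let $h$ be a factor with $B(i+1)\ge h(\rho(B(i)))$ for all $i$. Suppose that a probabilistic machine with oracle $A$ converges with probability $>1/J$ to an $(n,h)$-good program on every $f_z$ for which $L$ divides $r$. Then $A$ is high.

PROOF. Given $x_1,\dots,x_{J-1}$, take the least admissible $r$ divisible by $L$, and form $z$. For $i<J$, let $\pi_i$ be the probability that almost all outputs on $f_z$ lie in $(y_i,y_{i+1}]$. Put $V=\{i<J\mid\pi_i>1/J\}$. The $J$ events are disjoint, so $V$ has at most $J-1$ elements.

By Lemma 2(b,c), $\mathrm{MinProg}(f_z)\le P_\ell\le\rho(y_\ell)$. Together with Lemma 2(d), this shows that every $(n,h)$-good program $q$ satisfies

$$y_\ell<q\le h(\rho(y_\ell))\le y_{\ell+1}.$$

Hence $\ell\in V$.

Let $\pi_i(s,s')$ be the probability that the outputs at times $s,\dots,s'$ all lie in $(y_i,y_{i+1}]$. This rational number is $A$-computable from $y_i$, $y_{i+1}$ and a program for $f_z$, all of which $K$ can find. We have $\pi_i=\sup_s\inf_{s'\ge s}\pi_i(s,s')$. So $i\in V$ iff there are $s$ and a rational $\theta>1/J$ with $\pi_i(s,s')\ge\theta$ for all $s'\ge s$. Thus $V$ is r.e. in $A'$, uniformly in $x_1,\dots,x_{J-1}$. Lemma 3 gives $\mathrm{Fin}\le_T A'$. ∎

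PROOF OF THEOREM 3. If $A$ is high, then $(f\oplus A)'$ finds the least $i$ with $\varphi_i$ total and $\varphi_i\subseteq f$. The last assertion now follows from Fact 1.

For (c) ⇒ (a), apply Lemma 1 to each of the $j$ machines, with $t=\mathrm{depth}(u,v)$. For (a) ⇒ (b), use the coins to select one of the $k$ machines uniformly, by rejection sampling, and follow it. This succeeds with probability at least $1/k\ge p$.

Suppose now that (c) fails. Put $\delta=\lfloor m/(n+1)\rfloor$. Choose a finite $t$ with $1\le t\le\mathrm{depth}(u,v)$ such that, for $L=t+\delta$ and $J=jL$, we have $J>k$. Then $J\ge2$ and $p>1/J$. Take $\rho$ from Lemma 2 for $n$ and $J$.

If $t=1$, let $g=\rho$. If $t>1$, let $g$ be a $v$-factor that is not bounded by $H^{(t-1)}$ for any $u$-factor $H$. Let $\mathcal S$ consist of the eventually constant $f$ whose final value $\langle P_0,\dots,P_{J-1}\rangle$ satisfies

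$$(\exists i<j)\,[\,P_{iL+t-1}\text{ is }(m,g)\text{-good for }f\,].$$

Then $\mathcal S\in\mathbf{Team}_j\mathbf{Lim}_v\mathbf{Mex}^m$, since machine $i$ can output coordinate $iL+t-1$ of the last value it has seen.

Suppose that $\mathcal S\in\mathbf{Prob}_p\mathbf{Lim}_u\mathbf{Mex}^n[A]$, with $u$-factor $h$. Call $y$ *roomy* if $g(y)\ge\rho\big((h\circ\rho)^{(t-1)}(y)\big)$.

**Claim 1** Infinitely many $y$ are roomy.

PROOF. For $t=1$ every $y$ is roomy. For $t>1$ put $H=\rho\circ h\circ\rho$, so that $\rho\circ(h\circ\rho)^{(t-1)}\le H^{(t-1)}$. If the claim failed, then $g\le H^{(t-1)}+c\le(H+c)^{(t-1)}$ for some constant $c$. As $H+c$ is a $u$-factor, this contradicts the choice of $g$. □

Let $B(0)$ be the least roomy number. If $L$ does not divide $i+1$, let $B(i+1)=h(\rho(B(i)))$. Otherwise let $B(i+1)$ be the least roomy number $\ge h(\rho(B(i)))$. Then $B$ is strictly increasing and $K$-computable. Fix an index $d$ of a computable approximation to it.

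**Claim 2** If $L$ divides $r$, then $f_z\in\mathcal S$.

PROOF. Choose $i<j$ with $iL\le\ell<(i+1)L$, and let $P=P_{iL+t-1}$. Since $\ell-(iL+t-1)\le\delta$, Lemma 2(c) shows that $P$ has at most $(n+1)\delta\le m$ anomalies. The number $y_{iL}$ is roomy, and $y_{iL}\le y_\ell<\mathrm{MinProg}(f_z)$ by Lemma 2(d). Therefore

$$P\le\rho(y_{iL+t-1})=\rho\big((h\circ\rho)^{(t-1)}(y_{iL})\big)\le g(y_{iL})\le g(\mathrm{MinProg}(f_z)).\qquad\square$$

By Claim 2 and Lemma 4, $A$ is high. So (b) fails for every non-high $A$. ∎

The top separation of Theorem 2 is just as robust.

**Theorem 4** If $A$ is not high, then $\mathbf{Ex}\not\subseteq\mathbf{Prob}_p\mathbf{LimMex}^n[A]$ for all $n$ and all $0<p\le 1$.

PROOF. Take $J>1/p$, and $\rho$ from Lemma 2. Let $\mathcal S\in\mathbf{Ex}$ be the class of eventually constant $f$ whose final value $\langle P_0,\dots,P_{J-1}\rangle$ has $\varphi_{P_{J-1}}=f$. By Lemma 2(c), $\mathcal S$ contains every $f_z$, whatever $B$ is. Given a lim-computable factor $h$, apply Lemma 4 with $L=1$, $B(0)=0$ and $B(i+1)=h(\rho(B(i)))$. ∎

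## 6 Particular Families of Factors

In Section 6.1 we compute depths from ordinal notations. In Section 6.2 we show that the iterated limits of [CJS95, Section 6.1] give no further criteria.

### 6.1 Factors with Ordinal Bounds

A *counter order* is a nonempty r.e. set $R$ with an r.e. well-ordering. A function is *$R$-approximable* if it has an approximation as in Definition 2, except that the counter takes values in $R$ and may start anywhere in $R$.

The product $R\cdot S$ consists of the pairs $(\alpha,\beta)\in R\times S$, compared by $\beta$ first. The order $\omega^R$ consists of the finite non-increasing sequences from $R$, ordered lexicographically; here $R$ may be empty. Splitting a sequence in two gives an effective isomorphism $\omega^{R+S}\cong\omega^R\cdot\omega^S$. For $u\in\mathbf O$, let $[u]=\{x\mid x<_o u\}$, ordered by $<_o$.

**Fact 2** For $u,v,a\in\mathbf O$ with $u,v\ne0$, there are effective isomorphisms $[w]\cong\omega$, $[u\times_o v]\cong[u]\cdot[v]$ and $[w^a]\cong\omega^{[a]}$.

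This restates the arithmetic of notations in [CJS95, Theorems 7, 9 and 11]. A pair $(\alpha,\beta)$ corresponds to $(u\times_o\beta)+_o\alpha$, with a zero summand omitted. A sequence in which $a_1>_o a_2>_o\cdots$ occur $n_1,n_2,\dots$ times corresponds to the sum of the $w^{a_i}\times_o n_i$, associated to the right. These notations lie below the relevant bound and have the intended ordinal values. The inverse maps are computed by search.

**Lemma 5** Suppose $u\in\mathbf O$ and $u\neq0$.

(a) Every $[u]$-approximable factor is a $u$-factor, and every $u$-factor is bounded by a $[u]$-approximable factor.

(b) If $h$ is $R$-approximable and $h'$ is $S$-approximable, then $h\circ h'$ is $R\cdot S$-approximable.

PROOF. (a) For the first part, prefix a step with counter $u$. For the second, let $h$ be a $u$-factor. If its counter drops below $u$ on only finitely many inputs, then $h$ is computable. Otherwise there is a computable increasing sequence $y(0),y(1),\dots$ of inputs on which it drops. Approximate $h(y(x))\ge h(x)$ from the moment of the drop.

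(b) Use the approximation $h(h'(x,s),s)$. The counter is the pair consisting of the counter of $h$ at $(h'(x,s),s)$ and the counter of $h'$ at $(x,s)$. ∎

For powers of $\omega$, part (b) has a converse. It relies on the natural sum of counters, a device also used in [ACJS04].

**Lemma 6** Let $R=\omega^{R_0}$ and $S=\omega^{S_0}$. Every $R\cdot S$-approximable $g$ satisfies $g\le h\circ h'$ for some $R$-approximable factor $h$ and $S$-approximable factor $h'$.

PROOF. Merging two non-increasing sequences is a computable operation on $R$ that is strictly increasing in each argument. So the maximum of a computably specified finite family of $R$-approximable values is $R$-approximable: merge the counters. The same holds for $S$.

Let $T(x)$ be the least stage from which the $S$-component of the counter for $g(x)$ is constant. That component witnesses that $T$ is $S$-approximable.

Define $F(x,t)$ by following $g(x,s)$ for $s\ge t$ while the $S$-component keeps its value at stage $t$, and freezing if it changes. The $R$-component witnesses that $F$ is $R$-approximable. Moreover $g(x)=F(x,T(x))$. Now take

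$$h'(x)=\max(\{x\}\cup\{T(x')\mid x'\le x\}),\qquad h(y)=\max(\{y\}\cup\{F(x,t)\mid x,t\le y\}).\qquad ∎$$

**Lemma 7** For every counter order $R$, some $R\cdot\omega$-approximable factor $G$ is bounded by no $R$-approximable function.

PROOF. Enumerate all pairs $(F_e,c_e)$ of binary partial computable functions. For given $e,x$, read the terms $(F_e(x,s),c_e(x,s))$ in order of $s$. Accept a term once it has converged and its counter has appeared in $R$, provided it obeys the counter rules. Never read past a term that has not been accepted.

An *event* of $(e,x)$ is an accepted term that is the first one or changes the value. Successive events have strictly decreasing counters, so there are finitely many.

Start with $G_0(x)=x$ and markers $m_e=e$. At stage $s$, take the least $e\le s$, if any, for which an unserved event of $(e,m_e)$ is found within $s$ steps. Serve its earliest unserved event $(y,\alpha)$ as follows.

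1. Put $G_{s+1}(x)=\max(G_s(x),y+1)$ for all $x\ge m_e$.
2. Move each $m_{e'}$ with $e'>e$ to $s+e'$.

All other values are unchanged. By induction on $e$, each marker settles, each $e$ acts finitely often, and all events at its final position are served.

For fixed $x$, use the approximations $G_s(x)$ with $s\ge x$. Start the counter at $(\alpha_0,x+1)$, for a fixed $\alpha_0\in R$. Reset it to $(\alpha,e)$ whenever $e$ serves an event $(y,\alpha)$ at a stage $s\ge x$ with $m_e\le x$. Then $e\le m_e\le x$, so the first reset is a decrease. After a reset, all markers with larger index exceed $x$ permanently, and so does $m_e$ if it is moved later. Hence the next reset has a smaller $e$, or the same $e$ and a smaller $\alpha$.

So $G=\lim_s G_s$ exists and is $R\cdot\omega$-approximable. It is a factor because each $G_s$ is. If $(F_e,c_e)$ is an $R$-approximation of $F$, then $G(m_e)>F(m_e)$ at the final position of $m_e$. ∎

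**Theorem 5** Suppose $k\ge1$ and $u,a,b\in\mathbf O$, with $u\ne0$.

(a) If $u^k\times_o w\le_o v$ or $v=*$, then $\mathrm{depth}(u,v)>k$.

(b) If $a\times_o k<_o b$, then $\mathrm{depth}(w^a,w^b)>k$.

(c) If $b\le_o a\times_o k$, then $\mathrm{depth}(w^a,w^b)\le k$.

PROOF. (a) By Lemma 5, the $k$-th iterate of any $u$-factor is bounded by a $[u]^k$-approximable function. Take $G$ from Lemma 7 for $R=[u]^k$. It is lim-computable. If $v\ne *$, then $[v]$ has an initial segment effectively isomorphic to $[u]^k\cdot\omega$. In either case $G$ is a $v$-factor.

(b) Here $[b]$ has an initial segment effectively isomorphic to $[a]\cdot k+1$. By Fact 2, $[w^b]$ has one effectively isomorphic to $[w^a]^k\cdot\omega$. Argue as in (a).

(c) By Lemma 5(a) and Fact 2, a $w^b$-factor $g$ is bounded by an $\omega^{[a]\cdot k}$-approximable factor. Applying Lemma 6 a total of $k-1$ times gives $g\le h_1\circ\dots\circ h_k$, where each $h_i$ is an $\omega^{[a]}$-approximable factor. By merging counters, their pointwise maximum $h$ is such a factor too. So $h$ is a $w^a$-factor and $g\le h^{(k)}$. ∎

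Theorems 3 and 5 give the explicit form of the trade-off.

**Corollary 1** Suppose $A$ is not high and $0<p\le1$. Suppose $a,b\in\mathbf O$, and $b$ is $\le_o$-comparable with $a\times_o i$ for every positive integer $i$. Let $t$ be the least positive integer with $|b|_o\le|a|_o\cdot t$, or $\infty$ if there is none. Then

$$\mathbf{Team}_j\mathbf{Lim}_{w^b}\mathbf{Mex}^m\subseteq\mathbf{Prob}_p\mathbf{Lim}_{w^a}\mathbf{Mex}^n[A]\iff j\Big(t+\Big\lfloor\frac m{n+1}\Big\rfloor\Big)\le\frac1p .$$

The same holds with $\mathbf{Team}_k$ in place of $\mathbf{Prob}_p$ and $k$ in place of $1/p$.

The next corollary strengthens parts (b), (c) and (d) of Theorem 2, in that order.

**Corollary 2** Suppose $A$ is not high, $0<p\le1$, $k=\lfloor1/p\rfloor$ and $n\in N$.

(a) $\mathbf{Lim}_w\mathbf{Mex}\not\subseteq\mathbf{Prob}_p\mathbf{Mex}^n[A]$.

(b) For $a,b\in N$, $\mathbf{Lim}_{w^b}\mathbf{Mex}\subseteq\mathbf{Prob}_p\mathbf{Lim}_{w^a}\mathbf{Mex}^n[A]$ iff $b\le ak$.

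(c) For every nonzero $u\in\mathbf O$, $\mathbf{Lim}_{u^k\times_o w}\mathbf{Mex}\not\subseteq\mathbf{Prob}_p\mathbf{Lim}_u\mathbf{Mex}^n[A]$.

We leave open whether $\mathrm{depth}(u,u^k)\le k$ for every notation $u$; Lemma 6 needs an effective natural sum. We also leave open the exact trade-off when the class on the left is probabilistic.

### 6.2 Factors Given by Iterated Limits

**Definition 5** ([CJS95]) Suppose $d_1,\dots,d_r\in N\cup\{*\}$. A function $g$ has *type* $(d_1,\dots,d_r)$ iff

$$g(x)=\lim_{t_1}\cdots\lim_{t_r}h(x,t_1,\dots,t_r)$$

for a computable $h$, where all the limits exist and each sequence whose limit is taken over $t_i$ changes at most $d_i$ times. The bound $*$ imposes no restriction. $\mathbf{Lim}^r_{d_1,\dots,d_r}\mathbf{Mex}^m$ is defined using factors of this type.

A limit with bound $0$ is over a dummy variable, so it can be inserted or deleted freely. It was shown in [CJS95] that one finite bound gives $\mathbf{Mex}^m$ and that $(*,*)$ gives $\mathbf{Ex}^m$. The full classification is as follows.

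**Theorem 6** Suppose $d_1,\dots,d_r$ are nonzero. Then $\mathbf{Lim}^r_{d_1,\dots,d_r}\mathbf{Mex}^m$ equals

(a) $\mathbf{Mex}^m$, if $r=1$ and $d_1$ is finite;

(b) $\mathbf{LimMex}^m$, if the type is $(*)$, or a pair other than $(*,*)$, or a triple of finite numbers with $\min(d_2,d_3)=1$;

(c) $\mathbf{Ex}^m$, in all other cases.

PROOF. An innermost $*$ can be replaced by $1,1$. Indeed, given a convergent $h(y,t)$, let $h'(y,t,s)=h(y,t)$ if $h(y,\cdot)$ is constant on $[t,t+s]$, and let it be $0$ otherwise. In particular, each type in (b) includes all lim-computable functions.

*Part (c).* For any machine $\mathbf M$, the factor

$$g(x)=\max(\{x\}\cup\{\mathbf M(\varphi_e)\mid e\le x,\ \varphi_e\text{ total},\ \mathbf M(\varphi_e){\downarrow}\})$$

is $\emptyset''$-computable. It therefore suffices to show that every $\emptyset''$-computable $g$ has each of the types

$$(*,*),\quad(*,1,1),\quad(1,1,*),\quad(1,1,1,1),\quad(1,*,1),\quad(1,2,2).$$

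Write $g(x)=\lim_tG(x,t)$ with $G$ computable in $K$. For $y=(x,t)$, write $G(y)=\lim_sG(y,s)$ with a computable approximation. This gives type $(*,*)$, and so $(*,1,1)$. Making the same replacement in the outer limit, relative to $K$, gives $(1,1,*)$, and so $(1,1,1,1)$.

Let $F(y)=G(y)$ if $G(x,\cdot)$ is constant from $t$ on, and $F(y)=0$ otherwise. Then $F(x,\cdot)$ tends to $g(x)$ with at most one change. The constancy condition is $\Pi^0_2$. Write it as $(\forall s)(\exists i)\,Q(y,s,i)$, where $Q$ is computable and stays true when $s$ decreases or $i$ increases.

Put $h(y,s,i)=G(y,s)$ if $Q(y,s,i)$, and $0$ otherwise. Then $\lim_s\lim_ih(y,s,i)=F(y)$, which gives type $(1,*,1)$. Now require also, for the first alternative, that $G(y,\cdot)$ be constant on $[s,s+i]$. For fixed $s$, that alternative holds on an interval of $i$'s. The limit over $i$ is $G(y)$ on an interval of $s$'s and $0$ elsewhere, and it still tends to $F(y)$. This gives type $(1,2,2)$.

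*Part (a).* Call $g$ *$Y$-traced* if $g(x)\in T(x)$ for uniformly $Y$-r.e. sets $T(x)$ whose sizes are bounded by a constant. A $Y$-traced factor is bounded by a $Y$-computable factor, by the argument of [CJS95, Lemma 1]. Namely, let $c$ be the largest size attained infinitely often, and choose $x_0$ beyond all larger sizes. Given $x$, search for $y\ge\max(x,x_0)$ with $c$ elements enumerated in $T(y)$. Then $\max T(y)\ge g(y)\ge g(x)$, and running maxima give a factor. With $Y=\emptyset$ this proves (a).

*Part (b).* It remains to show that functions of the listed types are $K$-traced. This is clear for $(*)$ and for $(d,*)$ with $d$ finite. For $(*,d)$ it follows from the next claim.

**Claim 3** Suppose the sets $T(x,t)$ are uniformly r.e. and of size at most $c$, and that $g(x)\in T(x,t)$ for almost all $t$. Then $g$ is $K$-traced.

PROOF. For $1\le i\le c$, enumerate without repetition the $t$ for which $T(x,t)$ has at least $i$ elements, and list the set of the first $i$ elements each time. Let $U_i(x)$ consist of the numbers that belong to some listed set and to all later ones. This set is uniformly r.e. in $K$ and has at most $i$ elements. For the largest $i$ whose list is infinite, almost all listed sets are the whole of their $T(x,t)$. So $g(x)\in U_i(x)$, and $\bigcup_iU_i(x)$ is a trace. □

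Finally, let $h$ witness a finite triple type. For $y=(x,t)$, put $H(y,s)=\lim_ih(y,s,i)$ and $F(y)=\lim_sH(y,s)$. We define uniformly r.e. sets $T(y)$ of bounded size and a partial $K$-computable $\psi\subseteq F$, such that $F(y)\in T(y)$ whenever $\psi(y)$ is undefined.

*Case 1: $d_2=1$.* Let $T(y)=\{h(y,0,i)\mid i\in N\}$. Let $\psi(y)$ be the first value $H(y,s)$ that differs from $H(y,0)$.

*Case 2: $d_3=1$.* Let $T(y)=\{h(y,s,i)\mid s,i\in N,\ h(y,s,i)\ne h(y,s,0)\}$. Its members are values of $H(y,\cdot)$, so there are at most $d_2+1$ of them. Let $\psi(y)=h(y,s,0)$ for the least $s$ such that $h(y,s',i)=h(y,s,0)$ for all $s'\ge s$ and all $i$. If there is no such $s$, then the inner sequence changes for arbitrarily large $s$, and so $F(y)\in T(y)$.

In both cases the set $\{\psi(x,t)\mid\psi(x,t){\downarrow}\}$ is uniformly r.e. in $K$ and has at most $d_1+1$ elements. If it omits $g(x)$, then $\psi(x,t)$ is undefined for almost all $t$, so $g(x)\in T(x,t)$ for almost all $t$. Its union with the sets $U_i(x)$ built in the proof of Claim 3 therefore traces $g$. ∎

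The proof never alters the learning machine, so Theorem 6 also holds under any bound on the learner's mind changes. We have not treated iterated limits that carry transfinite bounds.
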